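\documentclass[12pt,a4paper]{article}
\usepackage[top=25mm,bottom=25mm,left=20mm,right=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{On the zeros and poles of the spectral zeta function\\ of a random hierarchical Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mathcal D^\alpha$, $\alpha>0$, be the $p$-adic fractional derivative, regarded as a hierarchical Laplacian. Let $L^\omega$ be its perturbation by symmetric non-degenerate i.i.d.\ variables with $|\varepsilon(B)|\le\epsilon<1$; no density is assumed. We study the zeta function of the $L^\omega$-eigenvalues in the unit ball. Almost surely it is meromorphic for $\Re s>1/(2\alpha)$, has poles on exactly $\lceil 1/(2\alpha)\rceil$ vertical lines, and has the line $\Re s=1/(2\alpha)$ as a natural boundary. The number of zeros with height in a bounded interval $J$ and at distance more than $\delta$ from this line is $|J|/(4\pi\delta)$, up to a power-saving error as $\delta\to0$. For almost every individual operator, the zeros magnified around a uniformly chosen point of a segment of the line converge, with all correlation functions, to the determinantal process with the Bergman kernel.
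\end{abstract}

\section{Introduction}

Hierarchical Laplacians originate in Dyson's model of a ferromagnet \cite{Dyson}. Their eigenvalues are attached to the balls of an ultrametric space and can be written down explicitly, see \cite{BK}. Bendikov, Grigor'yan, Molchanov and Samorodnitsky \cite{BGMS} studied the operators $L^\omega$ obtained by perturbing the coupling constants independently. Under suitable assumptions their eigenvalues are locally Poissonian \cite{BGMS,BBP}. For the $p$-adic derivative $\mathcal D^\alpha$, the normalized arithmetic means of the eigenvalues have a Gaussian limit when $\alpha\ge1/2$ and a non-Gaussian limit $\Lambda^\alpha$ when $\alpha<1/2$. Bendikov and Cygan \cite{BC} proved both limit theorems in total variation for noise with a bounded density, with a rate in the Gaussian case.

The arithmetic mean is the first power sum of the eigenvalues on one level of the hierarchy. Taking complex powers and summing over all levels inside the unit ball gives the spectral zeta function $\zeta(s)$. Without noise it equals $(p-1)/(p^{\alpha s}-p)$, which is meromorphic in the plane and has no zeros; see \cite{CZ} for zeta functions of deterministic $p$-adic Laplacians. We ask what the noise does to its poles and zeros.

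We show that any symmetric non-degenerate noise with $|\varepsilon(B)|\le\epsilon<1$, however weak, has the following effects almost surely. New poles appear at those of the points $1/\alpha-1,1/\alpha-2,\dots$ which lie to the right of the \emph{critical line} $\Re s=1/(2\alpha)$ (Theorem \ref{poles}). The transition in \cite{BGMS,BC} occurs when the first of them crosses this line, and its residue is distributed as a multiple of $\Lambda^\alpha$. Zeros accumulate at every point of the critical line (Theorem \ref{count}). At bounded heights they obey a determinantal limit law which depends neither on $p$, nor on $\alpha$, nor on the noise (Theorem \ref{local}).

To our knowledge this zeta function has not been studied, but several related results are known. Hambly and Lapidus \cite{HL} continued zeta functions of random fractal strings. Natural boundaries were found for the zeta function of a Poisson process \cite{KK} and for random dynamical zeta functions \cite{NS}. The martingales which give our residues, and their threshold, are of the type discovered by Kesten and Stigum \cite{KS}; see \cite{BD} for tree-indexed chains. The limiting point process is that of Peres and Vir\'ag \cite{PV}, who also obtained the law of large numbers for the zeros of the i.i.d.\ Gaussian power series. Gaussian local limits at a fixed boundary point are known for power series \cite{LMS} and Dirichlet series \cite{BDIM} with independent coefficients. Those limits are taken in distribution over the coefficients. Our terms are dependent, the realization is fixed, and we obtain the correlation functions and the counting law as well.

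The proof starts with a resolvent version of the martingale approximation of Gordin and Lif\v{s}ic \cite{GL}. The idea of freezing the coefficients and randomizing the point of observation is due to Salem and Zygmund \cite{SZ}, and was applied to real zeros by Angst and Poly \cite{AP}. To count complex zeros one also needs lower bounds for $\log|\zeta|$. For series with discrete coefficients such bounds are delicate, compare \cite{NNS}. Here they follow from the branching structure, because $\zeta$ splits into arbitrarily many conditionally independent pieces of comparable size.

\section{Preliminaries}\label{prelim}

\paragraph{Hierarchical Laplacian.}
Fix an integer $p\ge2$ and $\alpha>0$, and put
\[
\rho=p^{-\alpha},\qquad \ell=\alpha\log p,\qquad \sigma_c=\frac1{2\alpha}.
\]
For a ball $B\subset\mathbb Q_p$ let $|B|$ be its Haar measure, which equals its diameter. Let $B'$ be its parent and $B=B_0\subset B_1\subset\dots$ the chain of its ancestors. A positive function $C(B)$, summable along these chains, defines the operator
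\[
L_Cf(x)=\sum_{B\ni x}C(B)\Big(f(x)-\frac1{|B|}\int_Bf\Big).
\]
The functions supported in $B$, constant on its $p$ children and of mean zero are eigenfunctions with eigenvalue $\lambda(B)=\sum_{k\ge0}C(B_k)$. They form a space of dimension $p-1$, and these spaces together span $L^2(\mathbb Q_p)$, see \cite{BK}. The choice $C(B)=(1-\rho)(p/|B|)^\alpha$ gives $\mathcal D^\alpha$.

\paragraph{Random perturbations.}
Throughout the paper $\{\varepsilon(B)\}$ are symmetric i.i.d.\ variables with values in $I=[-\epsilon,\epsilon]$, $\epsilon<1$, which are not almost surely zero. The operator $L^\omega$ is obtained from $\mathcal D^\alpha$ by replacing $C(B)$ with $C(B)(1+\varepsilon(B,\omega))$.

Let $O=\mathbb Z_p$, and let $T_n$ be the set of the $p^n$ balls in $O$ of diameter $p^{-n}$. Put $\lambda_n=\rho^{-(n+1)}$ and $\eta(B)=(1-\rho)\varepsilon(B)$. For $B\in T_n$ we have
\[
\lambda(B,\omega)=\lambda_n(1+U(B)),\qquad
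U(B)=\sum_{k\ge0}\rho^k\eta(B_k)=\rho U(B')+\eta(B)\in I .
\]
We write $U,\eta$ for generic copies of these variables and $\nu$ for the law of $U$. Let $\F_n$ be generated by all $\varepsilon(B)$ with $|B|\ge p^{-n}$, and let
\[
\mu_n(\varphi)=p^{-n}\sum_{B\in T_n}\varphi(U(B)).
\]
Constants $C,c>0$ may change from line to line and, unless stated otherwise, may depend on $p$, $\alpha$ and the law of the noise.

\paragraph{Zeta function.}
The restriction of $L^\omega$ to the functions of mean zero supported in $O$ has discrete spectrum. Its zeta function is
\begin{equation}\label{zeta}
\zeta(s)=(p-1)\sum_{B\subseteq O}\lambda(B,\omega)^{-s}
=(p-1)p^{-\alpha s}\sum_{n\ge0}w^n\mu_n(\varphi_s),\qquad \Re s>1/\alpha,
\end{equation}
where $w=w(s)=p^{1-\alpha s}$ and $\varphi_s(x)=(1+x)^{-s}$. When $\Re s$ is large, the smallest eigenvalue dominates the series and $\zeta(s)\neq0$. Zeros are always counted with multiplicity.

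\paragraph{Gaussian analytic function.}
Let $\HH=\{\Re u>0\}$ and let $g_n$ be independent standard complex Gaussian variables. The function
\[
G(u)=\frac{\sqrt2}{1+u}\sum_{n\ge0}g_n\Big(\frac{1-u}{1+u}\Big)^n,\qquad u\in\HH,
\]
satisfies $\E G(u)G(u')=0$ and $\E G(u)\overline{G(u')}=1/(u+\overline{u'})$. Hence $\sqrt r\,G(r\,\cdot)$ has the law of $G$ for every $r>0$. The following is the theorem of Peres and Vir\'ag \cite{PV}, transferred from the disc to $\HH$.

\begin{theorem}\label{PV}
The zeros of $G$ form a determinantal point process $\Xi$. Its correlation functions with respect to area are
\[
\varrho_d(u_1,\dots,u_d)=\det\Big[\frac1{\pi(u_j+\overline{u_k})^2}\Big]_{j,k=1}^d .
\]
\end{theorem}

\paragraph{Classical inequalities.}
For martingale differences $X_j$ and $q\ge2$, the inequalities of Burkholder and Minkowski give
\begin{equation}\label{burk}
\Big\|\sum X_j\Big\|_{L^q}\le C_q\Big(\sum\|X_j\|_{L^q}^2\Big)^{1/2}.
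\end{equation}
If the $X_j$ are real, centred and independent with total variance $V$, the Berry--Esseen theorem implies that, for every interval $J$,
\begin{equation}\label{BE}
\Prob\Big(\sum X_j\in J\Big)\le C\Big(V^{-1/2}|J|+V^{-3/2}\sum\E|X_j|^3\Big).
\end{equation}
Esseen's concentration inequality states that, for any real random variable $X$ and $r>0$,
\begin{equation}\label{esseen}
\Prob(|X|\le r)\le Cr\int_{-1/r}^{1/r}|\E e^{itX}|\,dt .
\end{equation}
For the last two facts see \cite{Petrov}.

\paragraph{Martingale differences.}
Put $P\varphi(x)=\E\varphi(\rho x+\eta)$, so that $\nu(P\varphi)=\nu(\varphi)$. The point $\rho x+\eta$ is a convex combination of $x$ and a point of $I$. Thus $P$ acts on functions on any convex subset of $\mathbb C$ which contains $I$.

Let $\|\varphi\|$ be the sum of the supremum norm and the Lipschitz constant of $\varphi$ on $I$. Since $P$ contracts Lipschitz constants by the factor $\rho$,
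\begin{equation}\label{mix}
\sup_I|P^j\varphi-\nu(\varphi)|\le2\rho^j\|\varphi\|.
\end{equation}
For complex Lipschitz functions on $I$ define
\[
\Gamma(\varphi,\psi)=P(\varphi\psi)-P\varphi\,P\psi,\qquad
\langle\varphi,\psi\rangle=\nu(\Gamma(\varphi,\psi)),\qquad
v(\varphi)=\langle\varphi,\overline\varphi\rangle .
\]
The form $\langle\cdot,\cdot\rangle$ is bilinear, and $\|\Gamma(\varphi,\psi)\|\le C\|\varphi\|\|\psi\|$. For $n\ge1$ put
\[
\Delta_n(\varphi)=p^{n/2}\big(\mu_n(\varphi)-\mu_{n-1}(P\varphi)\big)
=p^{-n/2}\sum_{B\in T_n}\big(\varphi(U(B))-P\varphi(U(B'))\big).
\]
Given $\F_{n-1}$, the summands are independent and centred. Therefore
\begin{equation}\label{mom}
\E\big(\Delta_n(\varphi)\Delta_n(\psi)\mid\F_{n-1}\big)=\mu_{n-1}(\Gamma(\varphi,\psi)),\qquad
\E\big(|\Delta_n(\varphi)|^q\mid\F_{n-1}\big)\le C_q\sup_I|\varphi|^q .
\end{equation}
We have $\mu_n(\varphi)=\mu_0(P^n\varphi)+\sum_{j=1}^np^{-j/2}\Delta_j(P^{n-j}\varphi)$. Applying this to $\varphi-\nu(\varphi)$ and using \eqref{mix} and \eqref{mom}, we find $\gamma<1$ such that
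\begin{equation}\label{lln}
\E|\mu_n(\varphi)-\nu(\varphi)|\le C\gamma^n\|\varphi\|.
\end{equation}

We need three lemmas. The first is a normal approximation with a rate.

\begin{lemma}\label{clt}
Let $0<\delta\le1$ and $R,a>0$. Let $\varphi_n$ be real functions with $\|\varphi_n\|\le R\sqrt\delta\,e^{-a\delta n}$. Then
\[
\Big|\E\exp\Big(i\sum_{n\ge1}\Delta_n(\varphi_n)\Big)-\exp\Big(-\frac12\sum_{n\ge1}v(\varphi_n)\Big)\Big|
\le C_a(1+R)^4\sqrt\delta .
\]
\end{lemma}

\begin{proof}
Put $e_n=\E\exp(i\sum_{j\le n}\Delta_j(\varphi_j))$. By Taylor's formula, \eqref{mom} and \eqref{lln},
\begin{align*}
|e_n-e^{-v(\varphi_n)/2}e_{n-1}|
&\le\E\big|\E(e^{i\Delta_n(\varphi_n)}\mid\F_{n-1})-e^{-v(\varphi_n)/2}\big|\\
&\le C\big(\gamma^n\|\varphi_n\|^2+\|\varphi_n\|^3+\|\varphi_n\|^4\big).
\end{align*}
The series in the statement converges in $L^2$. The difference to be estimated is thus at most the sum of these bounds, which does not exceed $C_a(R^2\delta+R^3\sqrt\delta+R^4\delta)$.
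\end{proof}

The second lemma holds for arbitrarily small $r$, even if the noise is discrete.

\begin{lemma}\label{small}
Assume that $\|\varphi\|\le R$, $v(\varphi)\ge1/R$ and $p^{-1/2}\le|z|<1$. Put
\[
S=\sqrt{1-|z|^2}\,\sum_{n\ge1}z^n\Delta_n(\varphi).
\]
Then $\Prob(|Y+S|\le r)\le C_R\sqrt r$ for all $r>0$ and all $\F_0$-measurable $Y$.
\end{lemma}

\begin{proof}
We may assume $r\le1$. Choose $n\ge0$ with $p^n\le1/r<p^{n+1}$. For $B\in T_n$ let $S_B$ be defined as $S$, with the ball $B$ in place of $O$. Then
\[
Y+S=Y'+z^np^{-n/2}\sum_{B\in T_n}S_B,
\]
where $Y'$ is $\F_n$-measurable. Given $\F_n$, the $S_B$ are independent and centred. By \eqref{burk} and \eqref{mom}, $\E(|S_B|^3\mid\F_n)\le C_R$.

By \eqref{mix} there is $j_0=j_0(R)$ such that $P^{j-1}\Gamma(\varphi,\overline\varphi)\ge1/(2R)$ on $I$ for all $j\ge j_0$. Hence
\[
\E(|S_B|^2\mid\F_n)=(1-|z|^2)\sum_{j\ge1}|z|^{2j}\big(P^{j-1}\Gamma(\varphi,\overline\varphi)\big)(U(B))
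\ge\frac{|z|^{2j_0}}{2R}\ge c_R .
\]
So the real or the imaginary part of $p^{-n/2}\sum_BS_B$ has conditional variance at least $c_R/2$. The event $|Y+S|\le r$ confines that part to an $\F_n$-measurable interval of length $2r|z|^{-n}\le2rp^{n/2}$. By \eqref{BE}, its conditional probability is at most $C_R(rp^{n/2}+p^{-n/2})\le C_R\sqrt r$.
\end{proof}

\begin{lemma}\label{nondeg}
Let $H$ be holomorphic in $\{\Re x>-1\}$. Assume either that $H$ is a non-constant polynomial, or that $H-w(s)PH=\varphi_s$ for some $s$ with $\Re s>0$. Then $v(H)>0$.
\end{lemma}

\begin{proof}
Take $\eta_1<\eta_2$ in the support of $\eta$. The support of $\nu$ is infinite, since it contains the distinct points $\sum_{k<j}\rho^k\eta_1+\sum_{k\ge j}\rho^k\eta_2$. Suppose that $v(H)=0$. Then $H(\rho x+\eta_1)=H(\rho x+\eta_2)$ on this support, and by analyticity for all $x\ge-\epsilon$. Thus $H$ has period $\vartheta=\eta_2-\eta_1$ on a right half-line. This excludes the first case.

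In the second case, $PH$ has period $\vartheta/\rho$ on a right half-line, and hence so does
\[
\varphi_s(x+\vartheta)-\varphi_s(x)=-w\big(PH(x+\vartheta)-PH(x)\big).
\]
The left side tends to zero as $x\to\infty$, so it vanishes for large $x$. This is impossible because $|\varphi_s|$ is strictly decreasing.
\end{proof}

\section{Meromorphic continuation}

Let $M=\lceil\sigma_c\rceil-1$ be the largest integer below $\sigma_c$, and let $\Theta(s)=\E(1+U)^{-s}$. Define the Appell polynomials $A_m$ by
\[
\sum_{m\ge0}A_m(x)\frac{t^m}{m!}=\frac{e^{tx}}{\E e^{tU}} .
\]
The polynomial $A_m$ is monic of degree $m$, and $A_1(x)=x$. For $m\ge1$ we have $A_m'=mA_{m-1}$ and $\nu(A_m)=0$. The identity $\E e^{tU}=\E e^{t\eta}\,\E e^{t\rho U}$ gives $PA_m=\rho^mA_m$.

\begin{theorem}\label{poles}
Under the assumptions of Section \ref{prelim}, the following holds almost surely.
\begin{enumerate}
\item The limits $W_m=\lim_{n\to\infty}\lambda_n^m\mu_n(A_m)$, $0\le m\le M$, exist and are non-zero.
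\item The function $\zeta$ extends meromorphically to $\Re s>\sigma_c$. Its poles are simple and lie among the points $s_{m,k}=1/\alpha-m+2\pi ik/\ell$, where $0\le m\le M$ and $k\in\mathbb Z$. Moreover,
\[
\operatorname*{Res}_{s=s_{m,k}}\zeta(s)=\frac{p-1}{p\ell}\binom{-s_{m,k}}{m}\Theta(s_{0,k})\,W_m .
\]
\end{enumerate}
In particular, each of the real points $1/\alpha-m$, $0\le m\le M$, is a pole.
\end{theorem}

\begin{proof}
\textbf{The resolvent.} Put $K=\lfloor\sigma_c\rfloor$. For $\varphi$ holomorphic in $\{\Re x>-1\}$ let
\[
c_m(\varphi)=\frac{\nu(\varphi^{(m)})}{m!},\qquad Q\varphi=\varphi-\sum_{m=0}^Kc_m(\varphi)A_m .
\]
We have $c_m(A_j)=\mathbf 1_{\{j=m\}}$ and $(P\varphi)'=\rho P\varphi'$. Hence $\psi=P^jQ\varphi$ satisfies
\[
\nu(\psi^{(m)})=0\quad(0\le m\le K),\qquad \psi^{(K+1)}=\rho^{j(K+1)}P^j\varphi^{(K+1)} .
\]
Let $\K\supset I$ be a compact convex subset of $\{\Re x>-1\}$. For $m\le K$ the identity $\psi^{(m)}(x)=\E(\psi^{(m)}(x)-\psi^{(m)}(U))$ yields $\sup_\K|\psi^{(m)}|\le\operatorname{diam}\K\cdot\sup_\K|\psi^{(m+1)}|$. Consequently
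\[
\sup_\K|P^jQ\varphi|\le(\rho^j\operatorname{diam}\K)^{K+1}\sup_\K|\varphi^{(K+1)}| .
\]
Note that $c_m(\varphi_s)=\binom{-s}m\Theta(s+m)$, and define
\begin{equation}\label{h}
h_s=\sum_{m=0}^K\binom{-s}{m}\frac{\Theta(s+m)}{1-w\rho^m}\,A_m+\sum_{j\ge0}w^jP^jQ\varphi_s .
\end{equation}
The last series is jointly holomorphic in $(s,x)$ for $\Re x>-1$ and $\Re s>1/\alpha-K-1$. Since $K+1>\sigma_c$, this range of $s$ contains the critical line. Away from the poles of the first sum,
\begin{equation}\label{res}
h_s-wPh_s=\varphi_s .
\end{equation}

\noindent\textbf{The continuation.} For $\Re s>1/\alpha$, insert \eqref{res} into \eqref{zeta} and regroup the terms. We obtain
\begin{equation}\label{main}
\zeta(s)=(p-1)p^{-\alpha s}\Big(h_s(U(O))+\sum_{n\ge1}z(s)^n\Delta_n(h_s)\Big),\qquad
z(s)=\frac{w}{\sqrt p}=e^{-\ell(s-\sigma_c)} .
\end{equation}
The function $\Pi(s)=\prod_{m=0}^M(1-w\rho^m)$ has simple zeros at the points $s_{m,k}$ and no others, and $\Pi(s)h_s$ is holomorphic for $\Re s>\sigma_c$. By \eqref{mom} and the mean value inequality, the supremum of $|\Delta_n(\Pi(s)h_s)|$ over a compact subset of this half-plane has expectation bounded in $n$. As $|z(s)|<1$ there, the series in \eqref{main}, multiplied by $\Pi(s)$, almost surely converges locally uniformly. This gives the continuation.

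\medskip\noindent\textbf{The residues.} At $s=s_{m,k}$ we have $w=\rho^{-m}$ and $p^{-\alpha s}=\rho^{-m}/p$. The residue of $h_s$ there is $\ell^{-1}\binom{-s}m\Theta(s+m)A_m$. The partial sums of the series
\begin{equation}\label{W}
\rho^{-m}\Big(A_m(U(O))+\sum_{n\ge1}p^{(\alpha m-1/2)n}\Delta_n(A_m)\Big)
\end{equation}
telescope to $\lambda_n^m\mu_n(A_m)$. For $m\le M$ this series converges almost surely and in $L^2$. Thus $W_m$ exists and the residue formula follows from \eqref{main}. Finally $W_0=1$, and for $1\le m\le M$ Lemmas \ref{small} and \ref{nondeg} applied to \eqref{W} give $\Prob(W_m=0)=0$. The last assertion follows since $\Theta(1/\alpha)>0$ and $1/\alpha-m>0$.
\end{proof}

\section{Zeros near the critical line}

For an interval $J$ let $N(\delta,J)$ be the number of zeros of $\zeta$ with $\Re s>\sigma_c+\delta$ and $\Im s\in J$. It is finite when $J$ is bounded. The next two theorems are our main results.

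\begin{theorem}\label{count}
There is an absolute constant $c_*>0$ with the following property. Under the assumptions of Section \ref{prelim}, almost surely, for every $T>0$,
\[
N(\delta,J)=\frac{|J|}{4\pi\delta}+O(\delta^{-1+c_*})\qquad\text{as }\delta\to0,
\]
uniformly over intervals $J\subset[-T,T]$. In particular, almost surely $\zeta$ has no meromorphic continuation across any point of the line $\Re s=\sigma_c$.
\end{theorem}

The implied constant may depend on $\omega$ and $T$. We make no attempt to optimize $c_*$.

Write $s_\tau=\sigma_c+i\tau$, and let $\Xi_{\delta,\tau}$ be the counting measure of the zeros of $u\mapsto\zeta(s_\tau+\delta u)$ in $\HH$. Point measures on $\HH$ carry the vague topology.

\begin{theorem}\label{local}
Under the assumptions of Section \ref{prelim}, almost every $\omega$ has the following property. Let $J$ be any bounded interval of positive length, and let $\tau$ be uniformly distributed on $J$. Then $\Xi_{\delta,\tau}$ converges in law, as $\delta\to0$, to the process $\Xi$ of Theorem \ref{PV}. Moreover, for all $d\ge1$ and $\Phi\in C_c(\HH^d)$,
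\[
\lim_{\delta\to0}\frac1{|J|}\int_J\ \sum_{u_1,\dots,u_d}\Phi(u_1,\dots,u_d)\,d\tau=\int_{\HH^d}\Phi\,\varrho_d ,
\]
where the sum runs over ordered $d$-tuples drawn without replacement from $\Xi_{\delta,\tau}$.
\end{theorem}

\paragraph{Localization.}
Both proofs are carried out near a fixed point $s_*=\sigma_c+i\tau_*$. Put $H_s=\Pi(s)h_s$ if $h_s$ has no pole at $s_*$, and $H_s=(s-s_*)\Pi(s)h_s$ otherwise. In the first case $H_{s_*}$ is a non-zero multiple of a solution of \eqref{res}. In the second case $K=\sigma_c\ge1$, and by \eqref{h} the function $H_{s_*}$ is a non-zero multiple of $A_K$. In both cases $v(H_{s_*})>0$ by Lemma \ref{nondeg}.

Choose $r_0>0$ so that $H_s$ is holomorphic in a neighbourhood of the disc $|s-s_*|\le3r_0$ and $v(H_s)\ge c$ on this disc. The map $s\mapsto H_s$ is then bounded and Lipschitz on the disc with respect to $\|\cdot\|$. Put $J_*=[\tau_*-r_0,\tau_*+r_0]$. From now on constants may depend on $s_*$. The function
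\[
Z(s)=H_s(U(O))+\sum_{n\ge1}z(s)^n\Delta_n(H_s)
\]
is holomorphic for $\Re s>\sigma_c$. By \eqref{main}, it has the same zeros as $\zeta$ in the strip $\sigma_c<\Re s<1/\alpha-M$. For $\tau\in J_*$ define
\[
F_{\delta,\tau}(u)=\Big(\frac{\ell\delta}{v(H_{s_\tau})}\Big)^{1/2}Z(s_\tau+\delta u),\qquad u\in\HH .
\]
Since $1-|z(s_\tau+\delta)|^2\sim2\ell\delta$, the bound \eqref{mom} and Lemma \ref{small} give, for small $\delta$, all $\tau\in J_*$ and all $r>0$,
\begin{equation}\label{tails}
\E|F_{\delta,\tau}(1)|^2\le C,\qquad \Prob(|F_{\delta,\tau}(1)|\le r)\le C\sqrt r .
\end{equation}

The following lemma shows that averaging over the height alone already produces the Gaussian law.

\begin{lemma}\label{height}
Fix $u_1,\dots,u_d\in\HH$. For $t\in\mathbb C^d$ put
\[
X_\tau=\Re\sum_jt_jF_{\delta,\tau}(u_j),\qquad X=\Re\sum_jt_jG(u_j).
\]
For all small $\delta$, all $t$ and all deterministic measurable functions $b$ with $|b|\le1$,
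\[
\E\Big|\int_{J_*}b(\tau)\big(e^{iX_\tau}-\E e^{iX}\big)\,d\tau\Big|^2\le C(1+|t|)^4\sqrt\delta ,
\]
where $C$ may depend on the points $u_j$.
\end{lemma}

\begin{proof}
Let $V=\E|\sum_jt_jG(u_j)|^2$, so that $\E e^{iX}=e^{-V/4}$. In $F_{\delta,\tau}(u_j)$ drop the term $H_s(U(O))$ and replace $H_{s_\tau+\delta u_j}$ by $H_{s_\tau}$. By \eqref{mom} this changes $X_\tau$ by $O(|t|\sqrt\delta)$ in $L^2$. What remains is $\sum_n\Delta_n(\varphi_{n,\tau})$, where
\[
\varphi_{n,\tau}=\Re\big(\beta_ne^{-i\ell\tau n}\psi_\tau\big),\qquad
\beta_n=\sqrt{\ell\delta}\sum_jt_je^{-\ell\delta u_jn},\qquad
\psi_\tau=\frac{H_{s_\tau}}{\sqrt{v(H_{s_\tau})}} .
\]
We have $\|\varphi_{n,\tau}\|\le C|t|\sqrt\delta\,e^{-c\delta n}$ and $\sum_n|\beta_n|^2=V+O(|t|^2\delta)$. By bilinearity,
\[
\langle\varphi_{n,\tau},\varphi_{n,\tau'}\rangle
=\frac12\Re\Big(|\beta_n|^2e^{-i\ell(\tau-\tau')n}\langle\psi_\tau,\overline{\psi_{\tau'}}\rangle
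+\beta_n^2e^{-i\ell(\tau+\tau')n}\langle\psi_\tau,\psi_{\tau'}\rangle\Big).
\]
For fixed $u\in\HH$ and all real $y$, summing a geometric series gives
\[
\Big|\delta\sum_{n\ge1}e^{-\ell\delta un}e^{-i\ell yn}\Big|\le Ck_\delta(y),\qquad
k_\delta(y)=\min\Big\{1,\frac{\delta}{|1-e^{-i\ell y}|}\Big\}.
\]
We use this with $u=u_j+u_k$ and $u=u_j+\overline{u_k}$. Since $v(\psi_\tau)=1$, it follows that
\begin{align*}
\sum_nv(\varphi_{n,\tau})&=V/2+O\big(|t|^2(\delta+k_\delta(2\tau))\big),\\
\sum_n\langle\varphi_{n,\tau},\varphi_{n,\tau'}\rangle&=O\big(|t|^2(k_\delta(\tau-\tau')+k_\delta(\tau+\tau'))\big).
\end{align*}
Now apply Lemma \ref{clt} to the sequences $\varphi_{n,\tau}$, $-\varphi_{n,\tau'}$ and $\varphi_{n,\tau}-\varphi_{n,\tau'}$. We obtain
\begin{multline*}
\big|\E(e^{iX_\tau}-e^{-V/4})(e^{-iX_{\tau'}}-e^{-V/4})\big|\\
\le C(1+|t|)^4\big(\sqrt\delta+k_\delta(2\tau)+k_\delta(2\tau')+k_\delta(\tau-\tau')+k_\delta(\tau+\tau')\big).
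\end{multline*}
The integral of $k_\delta$ over a bounded interval is $O(\delta\log(1/\delta))$. Integration over $J_*\times J_*$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
By compactness and additivity of $N(\delta,\cdot)$, it suffices to consider intervals $J$ in a fixed compact subinterval of the interior of $J_*$.

\medskip\noindent\textbf{The mean of the logarithm.} Put $c_0=\E\log|G(1)|$. We claim that for small $x>0$ and bounded $b$,
\begin{equation}\label{log}
\E\Big|\int_{J_*}b(\tau)\big(\log|F_{x,\tau}(1)|-c_0\big)\,d\tau\Big|\le Cx^{1/148}\sup|b| .
\end{equation}
Take a smooth function $0\le\chi\le1$ which vanishes on $[0,1/2]$ and equals $1$ on $[1,\infty)$. For small $\kappa>0$ put
\[
f_\kappa(y)=\chi\big(|y|/\kappa\big)\,\chi\big(1/(\kappa|y|)\big)\log|y|,\qquad y\in\mathbb C .
\]
Its derivatives of order at most six are $O(\kappa^{-7})$, and its support has area $O(\kappa^{-2})$. Therefore
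\[
f_\kappa(y)=\int_{\mathbb C}\widehat f_\kappa(t)e^{i\Re(ty)}\,dt,\qquad
|\widehat f_\kappa(t)|\le C\kappa^{-9}(1+|t|)^{-6}.
\]
By Lemma \ref{height},
\[
\E\Big|\int_{J_*}b(\tau)\big(f_\kappa(F_{x,\tau}(1))-\E f_\kappa(G(1))\big)\,d\tau\Big|\le C\kappa^{-9}x^{1/4}\sup|b| .
\]
The function $f_\kappa$ equals $\log|y|$ for $\kappa\le|y|\le1/\kappa$. Hence \eqref{tails} gives $\E|f_\kappa(Y)-\log|Y||\le C\kappa^{1/4}$ for $Y=F_{x,\tau}(1)$, and the same bound holds for $Y=G(1)$. The choice $\kappa=x^{1/37}$ proves \eqref{log}.

\medskip\noindent\textbf{Smoothed counting.} Fix $x_0>0$ so small that, for $0<x\le2x_0$, the bound \eqref{log} holds and $Z$ and $\zeta$ have the same zeros on $\Re s=\sigma_c+x$. For a large integer $j$ put $\theta=1/j$ and $\delta=j^{-888}$, so that $\delta^{1/148}=\theta^6$. Let $J$ have its endpoints in $\theta\mathbb Z$.

Choose smooth functions $0\le b_-\le\mathbf 1_J\le b_+\le1$ which agree with $\mathbf 1_J$ outside the $\theta$-neighbourhoods of the endpoints and satisfy $|b_\pm''|\le C\theta^{-2}$. Choose smooth functions $0\le a_\pm\le1$ on $(0,\infty)$ as follows. The function $a_+$ rises from $0$ to $1$ on $[(1-\theta)\delta,\delta]$, and $a_-$ does so on $[\delta,(1+\theta)\delta]$, with second derivatives $O((\theta\delta)^{-2})$. Both vanish before that interval and equal $1$ from its end up to $x_0$. Beyond $x_0$ both coincide with a fixed cut-off which vanishes for $x\ge2x_0$.

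Let $N_\pm$ be the sum of $a_\pm(x)b_\pm(\tau)$ over the zeros $\sigma_c+x+i\tau$ of $Z$. Then
\begin{equation}\label{sandwich}
N_--N(x_0,J_*)\le N(\delta,J)\le N_++N(x_0,J_*).
\end{equation}
The distributional Laplacian of $\frac1{2\pi}\log|Z|$ is the counting measure of the zeros, so
\[
N_\pm=\frac1{2\pi}\iint\log|Z(\sigma_c+x+i\tau)|\,\big(a_\pm''b_\pm+a_\pm b_\pm''\big)\,dx\,d\tau .
\]
We split the logarithm into three terms:
\[
\log|Z(\sigma_c+x+i\tau)|=-\tfrac12\log(\ell x)+\big(c_0+\tfrac12\log v(H_{s_\tau})\big)+\big(\log|F_{x,\tau}(1)|-c_0\big).
\]
After integration by parts the first term contributes
\[
\iint\frac{a_\pm(x)b_\pm(\tau)}{4\pi x^2}\,dx\,d\tau=\frac{|J|}{4\pi\delta}+O(\theta/\delta).
\]
The second term is bounded and independent of $x$. As $\int a_\pm''=0$, it contributes $O(\theta^{-2})$. By \eqref{log}, the contribution $R_\pm$ of the third term satisfies
\[
\E|R_\pm|\le C\int\big(|a_\pm''|+\theta^{-2}a_\pm\big)x^{1/148}\,dx
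\le C\big(\theta^{-1}\delta^{1/148-1}+\theta^{-2}\big)\le C\theta^5/\delta .
\]
Thus $\Prob(|R_\pm|>\theta/\delta)\le Cj^{-4}$, and there are $O(j^2)$ intervals $J$. By the Borel--Cantelli lemma and \eqref{sandwich}, almost surely
\[
N(\delta,J)=\frac{|J|}{4\pi\delta}+O(\theta/\delta)
\]
for all large $j$ and all these intervals. Consecutive values of $\delta$ have ratio $1+O(\theta)$, and $N$ is monotone in both arguments. The estimate therefore extends to all small $\delta$ and all $J$, with $c_*=1/888$.

It follows that every point of the critical line is a limit of zeros. Since $\zeta\not\equiv0$, meromorphic continuation across such a point is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
First let $J$ be a fixed compact interval in the interior of $J_*$, and put $\delta_k=2^{-k}$. Below $\omega$ is frozen, and ``law'' refers to $\tau$ uniform on $J$.

\medskip\noindent\textbf{Tightness.} Let $\mathcal C$ be the circle $|s'-s_*|=3r_0$, and let $Y_n=\int_{\mathcal C}|\Delta_n(H_{s'})|^2|ds'|$. By \eqref{mom}, both $\E(Y_n\mid\F_{n-1})$ and $\E Y_n^2$ are bounded by a constant. The strong law for martingales gives $Y_1+\dots+Y_n=O(n)$ almost surely.

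For $s=s_\tau+x$ with $\tau\in J_*$ and $0<x\le r_0$, Cauchy's formula yields
\[
\sum_nz(s)^n\Delta_n(H_s)=\frac1{2\pi i}\int_{\mathcal C}\ \sum_ne^{-\ell xn}e^{-i\ell\tau n}\Delta_n(H_{s'})\,\frac{ds'}{s'-s}.
\]
Here $|s'-s|\ge r_0$. The Cauchy--Schwarz inequality and Parseval's identity in $\tau$ give
\[
\int_{J_*}|Z(s_\tau+x)|^2\,d\tau\le C+C\sum_ne^{-2\ell xn}Y_n\le\frac{C(\omega)}x .
\]
By the mean value inequality, almost surely, for every compact $\K\subset\HH$,
\begin{equation}\label{upper}
\limsup_{\delta\to0}\int_J\sup_\K|F_{\delta,\tau}|^2\,d\tau<\infty .
\end{equation}
By Montel's theorem, the laws of $F_{\delta_k,\tau}$ are tight in the space of holomorphic functions on $\HH$ with locally uniform convergence.

\medskip\noindent\textbf{Convergence in law.} Apply Lemma \ref{height} with $b=\mathbf 1_J$, $\delta=\delta_k$, and all $u_j,t_j$ having rational coordinates. The bounds are summable in $k$. Almost surely, therefore, every limit point of the above laws has the same finite-dimensional characteristic functions as $G$. So $F_{\delta_k,\tau}$ converges in law to $G$.

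Any small $\delta$ equals $r\delta_k$ with $1\le r<2$, and then
\begin{equation}\label{scale}
F_{\delta,\tau}(u)=\sqrt r\,F_{\delta_k,\tau}(ru).
\end{equation}
Passing to subsequences along which $r$ converges, and using the scale invariance of $G$, we obtain convergence as $\delta\to0$. By Hurwitz's theorem, the zero measure depends continuously on a holomorphic function which is not identically zero. On each compact set, for small $\delta$, the zeros of $F_{\delta,\tau}$ are the points of $\Xi_{\delta,\tau}$. Hence $\Xi_{\delta,\tau}$ converges in law to $\Xi$.

\medskip\noindent\textbf{Small values.} We claim that almost surely, for every integer $q\ge1$,
\begin{equation}\label{lower}
\limsup_{k\to\infty}\int_J\big(\log^-|F_{\delta_k,\tau}(1)|\big)^q\,d\tau<\infty .
\end{equation}
For real $t$ put $\phi_k(t)=|J|^{-1}\int_J\exp(it\Re F_{\delta_k,\tau}(1))\,d\tau$, and let $R_k=\delta_k^{-1/24}$. By Lemma \ref{height},
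\[
\E\int_{-R_k}^{R_k}|\phi_k(t)-e^{-t^2/8}|\,dt\le CR_k^3\delta_k^{1/4}=C\delta_k^{1/8}.
\]
This is summable, so $\sup_k\int_{-R_k}^{R_k}|\phi_k|<\infty$ almost surely. Inequality \eqref{esseen}, applied in the variable $\tau$, now gives
\[
\big|\{\tau\in J:|F_{\delta_k,\tau}(1)|\le r\}\big|\le C(\omega)\,r\qquad\text{for all }r\ge1/R_k .
\]
This bounds the part of the integral in \eqref{lower} over the set where $|F_{\delta_k,\tau}(1)|\ge1/R_k$. By \eqref{tails}, the remaining part has expectation at most $C_qR_k^{-1/4}$. This is again summable, and \eqref{lower} follows.

\medskip\noindent\textbf{Correlation functions.} Map $\HH$ conformally onto the disc, sending $1$ to $0$, and apply Jensen's formula. For every compact $\K\subset\HH$ we find a compact $\K'\subset\HH$ such that any holomorphic $F$ has at most
\[
C_\K\Big(\log\sup_{\K'}|F|-\log|F(1)|\Big)
\]
zeros in $\K$. Together with \eqref{upper}, \eqref{lower} and \eqref{scale}, this shows that almost surely
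\begin{equation}\label{ui}
\limsup_{\delta\to0}\int_J\Xi_{\delta,\tau}(\K)^q\,d\tau<\infty\qquad\text{for all }\K\text{ and }q .
\end{equation}
The sum of $\Phi$ over $d$-tuples is a vaguely continuous function of the configuration. It is bounded in absolute value by $\sup|\Phi|\cdot\Xi_{\delta,\tau}(\K)^d$ for a suitable $\K$, and so is uniformly integrable by \eqref{ui}. Its mean therefore converges to the corresponding mean for $\Xi$, which is $\int\Phi\,\varrho_d$ by Theorem \ref{PV}.

\medskip\noindent\textbf{Arbitrary intervals.} The interiors of countably many intervals $J_*$ cover $\mathbb R$. Outside one null set, the above conclusions hold for all compact intervals with rational endpoints lying in one of these interiors. By additivity they hold for every interval with rational endpoints. Any bounded interval can be approximated from inside by such intervals. By \eqref{ui} on a larger interval and the Cauchy--Schwarz inequality, the omitted part contributes arbitrarily little. The proof is complete.
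\end{proof}

\begin{remark}
\rm Let $\mathcal N(E)$ be the number of eigenvalues in \eqref{zeta} not exceeding $E$. Almost surely there is no expansion
\[
\mathcal N(E)=\sum_{j=1}^nE^{\beta_j}f_j(\log E)+O(E^\beta),\qquad \beta<\sigma_c,
\]
with bounded measurable periodic $f_j$, even if all its ingredients may depend on $\omega$. Indeed, the formula $\zeta(s)=s\int_0^\infty\mathcal N(E)E^{-s-1}dE$ would then continue $\zeta$ meromorphically to $\Re s>\beta$. Likewise, the usual definition $\exp(-\zeta'(0))$ of the determinant, which works without noise, is lost under every perturbation considered here.
\end{remark}

\section{An example}

We illustrate formula \eqref{main} on the real axis, where it displays the three regimes of the arithmetic means found in \cite{BGMS,BC}.

\medskip\noindent\textbf{The case $\alpha>1/2$.} All poles lie on the line $\Re s=1/\alpha$, and $h_s$ is regular at $\sigma_c$. Apply Lemma \ref{clt} to $\varphi_n=t\sqrt\delta\,e^{-\ell\delta n}h_{\sigma_c+\delta}$, $t\in\mathbb R$. It shows that $\delta^{1/2}\zeta(\sigma_c+\delta)$ converges in law under $\Prob$ to a centred normal variable with variance
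\[
\frac{(p-1)^2}{2p\ell}\,v(h_{\sigma_c})>0 .
\]

\noindent\textbf{The case $\alpha=1/2$.} Now $\sigma_c=1=1/\alpha-1$, so the next pole of $h_s$ lies on the critical line. By \eqref{h}, $\delta h_{1+\delta}\to-\Theta(2)A_1/\ell$. The same lemma shows that $\delta^{3/2}\zeta(1+\delta)$ has a centred normal limit with variance
\[
\frac{(p-1)^2}{2p\ell^3}\,\Theta(2)^2\Var\eta .
\]
The extra power of $\delta$ corresponds to the logarithmic correction to the variance of the means at $\alpha=1/2$. By Theorems \ref{count} and \ref{local}, it changes neither the counting law nor the limiting process of zeros.

\medskip\noindent\textbf{The case $\alpha<1/2$.} The pole has crossed the critical line. Let $\overline\lambda_n$ be the arithmetic mean of $\lambda(B,\omega)$ over $B\in T_n$. Since $\lambda_n\mu_n(A_1)=\overline\lambda_n-\lambda_n$, Theorem \ref{poles} gives
\[
\operatorname*{Res}_{s=1/\alpha-1}\zeta(s)
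=-\frac{p-1}{p\ell}\Big(\frac1\alpha-1\Big)\Theta(1/\alpha)\,\lim_{n\to\infty}(\overline\lambda_n-\lambda_n).
\]
The limit is $W_1$, and it holds also in $L^2$. After a dilation of $\mathbb Q_p$, the variable $(\overline\lambda_n-\lambda_n)/\sqrt{\Var\overline\lambda_n}$ has the law of the normalized mean considered in \cite[Section 4]{BC}. Hence the non-Gaussian limit $\Lambda^\alpha$ of that paper has the law of $W_1/\sqrt{\Var W_1}$, which is a constant multiple of this residue.

\begin{thebibliography}{99}

\bibitem{AP} J.~Angst and G.~Poly, \emph{Variations on Salem--Zygmund results for random trigonometric polynomials: application to almost sure nodal asymptotics}, Electron. J. Probab. 26 (2021).

\bibitem{BBP} A.~Bendikov, A.~Braverman and J.~Pike, \emph{Poisson statistics of eigenvalues in the hierarchical Dyson model}, Teor. Veroyatn. Primen. 63 (2018), 117--144.

\bibitem{BC} A.~Bendikov and W.~Cygan, \emph{On the rate of convergence in the central limit theorem for hierarchical Laplacian}, arXiv:1702.05892.

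\bibitem{BGMS} A.~Bendikov, A.~Grigor'yan, S.~Molchanov and G.~Samorodnitsky, \emph{On a class of random perturbations of the hierarchical Laplacian}, Izv. Math. 79 (2015), 859--893.

\bibitem{BK} A.~Bendikov and P.~Krupski, \emph{On the spectrum of the hierarchical Laplacian}, arXiv:1308.4883.

\bibitem{BD} S.~V.~Bitseki Penda and J.-F.~Delmas, \emph{Central limit theorem for bifurcating Markov chains under pointwise ergodic conditions}, Ann. Appl. Probab. 32 (2022).

\bibitem{BDIM} D.~Buraczewski, C.~Dong, A.~Iksanov and A.~Marynych, \emph{Limit theorems for random Dirichlet series}, Stochastic Process. Appl. 165 (2023).

\bibitem{CZ} L.~F.~Chac\'on-Cort\'es and W.~A.~Z\'u\~niga-Galindo, \emph{Heat traces and spectral zeta functions for $p$-adic Laplacians}, St. Petersburg Math. J. 29 (2018).

\bibitem{Dyson} F.~J.~Dyson, \emph{Existence of a phase-transition in a one-dimensional Ising ferromagnet}, Comm. Math. Phys. 12 (1969), 91--107.

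\bibitem{GL} M.~I.~Gordin and B.~A.~Lif\v{s}ic, \emph{The central limit theorem for stationary Markov processes}, Soviet Math. Dokl. 19 (1978), 392--394.

\bibitem{HL} B.~M.~Hambly and M.~L.~Lapidus, \emph{Random fractal strings: their zeta functions, complex dimensions and spectral asymptotics}, Trans. Amer. Math. Soc. 358 (2006), 285--314.

\bibitem{KK} Z.~Kabluchko and A.~Klimovsky, \emph{Complex random energy model: zeros and fluctuations}, arXiv:1201.5098.

\bibitem{KS} H.~Kesten and B.~P.~Stigum, \emph{Additional limit theorems for indecomposable multidimensional Galton--Watson processes}, Ann. Math. Statist. 37 (1966), 1463--1481.

\bibitem{LMS} A.~Ledoan, M.~Merkli and S.~Starr, \emph{A universality property of Gaussian analytic functions}, J. Theoret. Probab. 25 (2012), 496--504.

\bibitem{NS} Y.~Nakano and S.~Suzuki, \emph{Random zeta functions under a spectral gap}, arXiv:2611.40411.

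\bibitem{NNS} F.~Nazarov, A.~Nishry and M.~Sodin, \emph{Log-integrability of Rademacher Fourier series, with applications to random analytic functions}, St. Petersburg Math. J. 25 (2014), 467--494.

\bibitem{PV} Y.~Peres and B.~Vir\'ag, \emph{Zeros of the i.i.d.\ Gaussian power series: a conformally invariant determinantal process}, Acta Math. 194 (2005), 1--35.

\bibitem{Petrov} V.~V.~Petrov, \emph{Limit Theorems of Probability Theory}, Oxford University Press, 1995.

\bibitem{SZ} R.~Salem and A.~Zygmund, \emph{Some properties of trigonometric series whose terms have random signs}, Acta Math. 91 (1954), 245--301.

\end{thebibliography}

\end{document}
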